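# Tight Limits on Balanced and Matching-Based Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary hierarchical clustering is balanced if clusters at the same depth have similar sizes. Hajiaghayi and Knittel's *Matching Affinity Clustering* keeps these sizes within a factor of 2, while approximating Moseley and Wang's *revenue* and Cohen-Addad et al.'s *value* within constants. We ask how far such guarantees can be pushed.

No algorithm with this balance, whatever its running time, approximates Dasgupta's *cost* within a constant, even on unweighted forests of maximum degree 4. The worst-case loss is $\Theta(\log\log n+\log\frac{n}{1+\Delta})$, where $\Delta$ is the distance from $n$ to the nearest power of two. Allowing a factor of 3 makes it $\Theta(\log\log n)$ for every $n$. Along the way, we reduce the known $O(1/\epsilon)$ loss for $\epsilon$-relative balance to $O(\log(1/\epsilon))$, which is optimal for $\epsilon\ge n^{-1/4}$. Finally, Matching Affinity Clustering, run as in its pseudocode with exact matchings, has asymptotic worst-case ratios of exactly $1/9$ for revenue and $17/45$ for value.

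## 1 Introduction

Hierarchical clustering organizes data into a tree whose leaves are the data points and whose levels are clusterings of increasing resolution. The input is a graph weighted by similarities or dissimilarities. When clusters are to be browsed or assigned to machines, one also wants the clusters of each level to be of comparable size.

Hajiaghayi and Knittel [11] achieve this by merging clusters along one matching per level. Their algorithm has *balance* $1/2$, meaning that on every level the smallest cluster is at least half as large as the largest. With exact matchings, it approximates revenue within $1/3$ and value within $2/3$ when $n$ is a power of two, and both factors are tight. For other $n$, the stated factors are $1/9$ and $1/3$. This leaves two questions.

1. **The price of balance.** Dasgupta's cost, from which both objectives derive, is set aside in [11] because it is conditionally hard to approximate. Is computation the only obstacle, or can every balanced hierarchy be far from optimal?

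2. **General input sizes.** Are the factors $1/9$ and $1/3$ features of the algorithm, or only of its analysis?

### 1.1 Related Work

Dasgupta's cost [10] has a polynomial-time $O(\sqrt{\log n})$-approximation [7, 9]. Agarwal et al. [1] obtain this factor in two rounds of the Massively Parallel Computation (MPC) model with $\widetilde O(n)$ machine space. Average Linkage achieves $1/3$ for revenue [13] and $2/3$ for value [9], and no more [8]. Other algorithms achieve $0.585$ [2] and $0.716$ [14].

The closest work is by Knittel, Springer, Dickerson and Hajiaghayi [12]. They transform any hierarchy so that each sufficiently large cluster splits into fractions $1/2\pm\epsilon$, at a factor $9/(2\epsilon)$ in cost. With $\epsilon$ of order $1/\log n$, this keeps the large clusters of each level within a constant ratio at a loss of $O(\log n)$. We know of no earlier superconstant lower bound for either notion of balance. Bhatt and Leighton [6] rebalanced decomposition trees for VLSI layout, under a different objective. The "prices" in [3, 15] compare hierarchies with flat clusterings and with ultrametrics, and do not concern balance.

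We borrow three ideas. Alon, Azar and Vainstein [2] bisect a hierarchy along a random interval of its leaf order. Agarwal et al. [1] write cost as a positive combination of cuts. Expressing the size of a vertex set through subtree sizes is a standard approach to isoperimetry in complete trees (see, e.g., [5]).

### 1.2 Our contributions

The *price* of a constraint is the worst ratio, over $n$-vertex graphs with nonnegative weights, between the least cost of a binary hierarchy satisfying it and the least cost of any hierarchy. We determine the **price of balance** up to absolute constants. Let $\Delta(n)$ be the distance from $n$ to the nearest power of two.

**Theorem 1.** *For $n\ge4$, the price of having balance at least $\beta$ at every depth is:*

- $\Theta\left(\log\log n+\log\frac{n}{1+\Delta(n)}\right)$ *if $1/3<\beta\le1/2$,*
- $\Theta\left(\log\left(2+\frac{\log n}{\log(1/\beta)}\right)\right)$ *if $0<\beta\le1/3$.*

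*The lower bounds hold on unweighted forests of maximum degree at most 4.*

The first case covers every algorithm that merges along one partial matching and then along perfect matchings, however it chooses them. Powers of two, which are the favorable sizes in [11], have the highest price, $\Theta(\log n)$.

The same tools improve the dependence on $\epsilon$ for **relative balance** in [12] exponentially, and show that it can be improved no further.

**Theorem 2.** *For $0<\epsilon\le1/6$, the price of $\epsilon$-relative balance is $O(\log(1/\epsilon))$. If also $\epsilon\ge n^{-1/4}$, it is $\Omega(\log(1/\epsilon))$.*

Finally, we find the **exact approximation ratios** of Matching Affinity Clustering over general $n$. The factor $1/9$ cannot be raised. The factor $1/3$ can be raised to $17/45$, but no higher.

**Theorem 3.** *Run Matching Affinity Clustering with exact matchings and the weight update of its pseudocode (Section 2.3). On every graph with $n\ge5$, it achieves:*

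- *a $(1/9-1/n)$-approximation for revenue,*
- *a $(17/45-1/n)$-approximation for value.*

*There are graph families on which its matchings are unique and its ratios are $1/9+o(1)$ and $17/45+o(1)$, respectively.*

All proofs are in the Appendix.

## 2 Background

### 2.1 Preliminaries

We write $\log$ for $\log_2$, and set $N=\lceil\log n\rceil$ and $D=\lfloor\frac12\log n\rfloor$. The distance from a real $x$ to the nearest integer is $\|x\|$. The set of edges with exactly one endpoint in $S$ is $\partial S$.

A *hierarchy* $T$ is a rooted tree with leaf set $V$ in which every internal node has two children. We identify a node with its cluster of leaves. *Level $d$* is the partition of $V$ into the nodes of depth $d$ and the leaves of smaller depth. For Matching Affinity Clustering, the levels are the clusterings produced by its rounds.

**Definition 1** ([11]). The **balance** of $T$ is the minimum of $|A|/|B|$ over clusters $A,B$ in a common level.

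**Definition 2** ([12]). $T$ is **$\epsilon$-relatively balanced** if every cluster of size $m\ge1/(2\epsilon)$ has children with sizes in $[(1/2-\epsilon)m,(1/2+\epsilon)m]$.

The threshold at $1/3$ in Theorem 1 comes from the bottom of the tree.

**Lemma 1.** *A hierarchy has balance greater than $1/3$ if and only if all its leaves have depth $N-1$ or $N$. In that case, clusters of depth $d\le N-1$ have sizes in $[2^{N-1-d},2^{N-d}]$, and the balance is at least $1/2$.*

### 2.2 Optimization functions

Let $T[u\lor v]$ be the smallest cluster containing $u$ and $v$. Sums below are over unordered pairs.

**Definition 3** ([10, 13, 9]). For similarity weights $w$, the **cost** (minimized) and **revenue** (maximized) of $T$ are
$$\operatorname{cost}(T)=\sum_{u,v}w(u,v)\,|T[u\lor v]|,\qquad \operatorname{rev}(T)=\sum_{u,v}w(u,v)\,\bigl(n-|T[u\lor v]|\bigr).$$
For dissimilarity weights, the **value** $\operatorname{val}(T)$ has the same formula as cost and is maximized.

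If $W$ is the total weight, revenue and value are at most $nW$. Some binary hierarchy has optimal cost [10].

### 2.3 Matching Affinity Clustering

We follow Algorithm 2 and Figure 2 of [11]. Non-edges have weight zero. Matchings have maximum weight for revenue and minimum weight for value.

Round 1 merges along a matching with exactly $n-2^{N-1}$ edges. This leaves $Q=2^{N-1}$ pairs and singletons, which we call *cells*. Singletons are duplicated, so cells $X,Y$ are joined with weight
$$w'(X,Y)=\frac1{|X||Y|}\sum_{u\in X,\,v\in Y}w(u,v).$$
Each of rounds $2,\dots,N$ merges along a perfect matching, and sets each new weight to the mean of the four weights it replaces. Thus the weight between two clusters is the mean of $w'$ over their pairs of cells.

The text of [11] also describes these weights as average linkage. This agrees with the pseudocode when duplicates are counted. Average linkage without duplicates gives a different algorithm, which Theorem 1 covers and Theorem 3 does not.

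## 3 Finding a balanced hierarchy

Our upper bounds come from one procedure. It cuts each cluster at a random position, but keeps small clusters of a given hierarchy whole.

**Algorithm 1 (Rebalance).** The input is a hierarchy $T^*$, with its leaves ordered left to right, and a tolerance $\delta\in[0,1/6]$. Starting from $V$, split each set $S$ of size $m\ge2$ as follows.

1. Let $b=\max(1,\lfloor\delta m\rfloor)$. The *pieces* are the maximal sets of the form $C\cap S$, with $C\in T^*$, that have size at most $b$. They partition $S$ into intervals.
2. Choose a uniformly random arc $I$ of $\lfloor m/2\rfloor$ cyclically consecutive points of $S$.
3. Let $A$ be the union of the pieces whose first point lies in $I$. Recurse on $A$ and $S\setminus A$.

**Lemma 2.** *The output $T$ of Algorithm 1 satisfies the following, where $1/0=\infty$.*

- *(a) The children of a cluster of size $m$ have sizes within $\max(1/2,\delta m)$ of $m/2$, and at most $2m/3$.*
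- *(b) A node of depth $d$ has size $\lfloor x\rfloor$ or $\lceil x\rceil$ for some $x$ with $(1-2\delta)^d\le 2^dx/n\le(1+2\delta)^d$.*
- *(c) For all $u\neq v$, $\;\mathbb E\,|T[u\lor v]|=O(\log\min(n,1/\delta))\cdot|T^*[u\lor v]|$.*

Suitable choices of $\delta$ give the upper bounds in Theorems 1 and 2. Balance holds with certainty, and the cost bound holds in expectation.

The procedure is efficient and never reads the graph. Applied to the hierarchy of [7, 9], it gives balance $1/3$ with expected cost $O(\sqrt{\log n}\log\log n)$ times the unconstrained optimum. It fits on one machine with $\widetilde O(n)$ space, so it adds no rounds to the algorithm of [1].

## 4 Bounds on the cost of balanced hierarchies

We first reduce cost to the boundaries of clusters. Let $\operatorname{sib}(S)$ be the sibling of $S$. The next lemma is a form of the identity in [1].

**Lemma 3.** *On an unweighted graph, $\operatorname{cost}(T)\ge\frac12\sum_{S\in T,\,S\ne V}|\operatorname{sib}(S)|\,|\partial S|$.*

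We now build graphs in which only sets of special sizes have small boundary.

**Definition 4.** The **even $r$-ary tree** on $m$ vertices consists of a root and $r$ even $r$-ary subtrees, possibly empty, that share the other $m-1$ vertices as equally as possible. Let $G_n$ be the even ternary tree on $n$ vertices. Let $F_n$ be the disjoint union of even binary trees of sizes $\lfloor n/4^i\rfloor-\lfloor n/4^{i+1}\rfloor$, for $0\le i\le\log_4n$.

A *signed sum of $b$ powers of $r$* is a sum of at most $b$ terms $\pm r^k$, with $k\in\mathbb Z$.

**Lemma 4.** *Both $G_n$ and $F_n$ have hierarchies of cost $O(n\log n)$. Moreover:*

- *(a) If $S\subseteq V(G_n)$ and $b=|\partial S|+1$, then $\bigl||S|-ny\bigr|\le2b$ for some signed sum $y$ of $b$ powers of 3.*
- *(b) If $S\subseteq V(F_n)$ contains no root and $b=|\partial S|$, then $\bigl||S|-3ny\bigr|\le2b$ for some signed sum $y$ of $b$ powers of 2.*

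### 4.1 Nearly perfect balance

In $F_n$, a cluster of size close to $n/2^d$ approximates $1/3$ by powers of two, and this takes many terms.

**Lemma 5.** *There is a constant $\eta_0\in(0,1/2)$ such that the following holds for $n^{-1/2}\le\eta\le\eta_0$. Let $T$ be a hierarchy of $F_n$. Suppose that at each depth $d\le D$ there are $2^d$ nodes, siblings have sizes within a factor of 2, and at least half of the nodes have size within $\eta n/2^d$ of $n/2^d$. Then $\operatorname{cost}(T)=\Omega(n\log n\log(1/\eta))$.*

### 4.2 Approximate balance

With more slack, a hierarchy can give its clusters convenient sizes on any one level. We show that in $G_n$ it cannot do so on most levels. Sizes with small boundary have sparse expansions in base 3, and repeated halving produces few such sizes. The arithmetic input is Baker's theorem on linear forms in logarithms, applied to $q\ln2-p\ln3$.

**Fact** ([4, Theorem 3.1]). *There is an integer $\kappa\ge1$ such that $\|q\log_32\|\ge R^{-\kappa}$ for all integers $R\ge2$ and $1\le q\le R$.*

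**Lemma 6.** *There is a constant $c>0$ such that the following holds for all sufficiently large $R$. Let $S_1,\dots,S_R\subseteq V(G_n)$ have sizes at least $R^{\kappa+2}$. Suppose that for some $x>0$, we have $\bigl|\ln(2^j|S_j|/x)\bigr|\le6R^{-\kappa-1}$ for all $j$. Then at least $R/2$ of the sets have $|\partial S_j|\ge c\log R$.*

It remains to find long runs of almost exact halvings. Each uneven split loses entropy, and one balanced level limits the total loss above it.

**Lemma 7.** *There is a constant $\gamma_0\in(0,1/2)$ such that the following holds for $1/D\le\gamma\le\gamma_0$. If every cluster in level $D$ of a hierarchy $T$ of $G_n$ has size at most $2^{\gamma D}\,n/2^D$, then $\operatorname{cost}(T)=\Omega(n\log n\log(1/\gamma))$.*

In particular, constant balance on level $D$ alone already forces a loss of $\Omega(\log\log n)$. Lemmas 5 and 7 together give the lower bounds in Theorems 1 and 2.

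## 5 Matching Affinity Clustering approximation bounds

Two effects appear when $n$ is not a power of two. The algorithm counts an edge between singletons four times as heavily as an edge between pairs. Also, one side of the root may be twice as large as the other. We first bound their combined effect.

**Lemma 8.** *For $n\ge5$, the algorithm of Section 2.3 obtains revenue at least $(1/9-1/n)\,nW$ in the similarity setting, and value at least $(17/45-1/n)\,nW$ in the dissimilarity setting.*

The constant $1/9$ is the one stated in [11]. We include a proof because the argument there counts duplicates among the points outside a cluster. We then show that both effects can be extreme at the same time.

**Lemma 9.** *For $n=\frac32\cdot64^h$ with $h\to\infty$, there are integer-weighted graphs on which the algorithm's matchings are unique and its ratio is at most $1/9+o(1)$ for revenue. The same holds with $17/45+o(1)$ for value.*

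Theorem 3 follows from Lemmas 8 and 9.

## 6 Conclusion

Balance $1/2$ is compatible with constant approximations for revenue and value, but not for cost. Its price ranges from $\Theta(\log\log n)$ to $\Theta(\log n)$, according to the distance from $n$ to a power of two. Relaxing it to $1/3$ removes that dependence, and no smaller constant helps further. For Matching Affinity Clustering as given in its pseudocode, the worst-case constants are $1/9$ and $17/45$. We leave open whether balance $1/3$ and an $O(\sqrt{\log n})$-approximation for cost can be achieved together in polynomial time.

## Appendix A: Finding a balanced hierarchy

**Proof of Lemma 1.** Let $d$ be the least depth of a leaf. If the balance exceeds $1/3$, all clusters in level $d$ have size at most 2. Hence all leaves have depth $d$ or $d+1$, and $2^d\le n<2^{d+1}$. Either $n=2^d$ and all leaves have depth $N$, or $d=N-1$.

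Conversely, suppose all leaves have depth $N-1$ or $N$. A node of depth $d\le N-1$ is then a union of $2^{N-1-d}$ nodes of size 1 or 2. This gives the size bounds and balance at least $1/2$. ∎

**Proof of Lemma 2.** (a) Every point of $A\setminus I$ lies in the piece containing the last point of $I$. Every point of $I\setminus A$ lies in the piece containing the first point of $I$. Neither difference contains the first point of a piece, so each has at most $b-1$ points. Therefore
$$\bigl||A|-m/2\bigr|\le b-\tfrac12\le\max(\tfrac12,\delta m).$$
Since $\delta\le1/6$ and $\lceil m/2\rceil\le2m/3$, both children have size at most $2m/3$. In particular, both are nonempty.

(b) Follow a path from the root. While $\delta m\ge1/2$, each step multiplies the size by a factor in $[1/2-\delta,1/2+\delta]$. All later steps halve it, rounding up or down. After $j$ such steps from size $m_0$, the size is $\lfloor m_0/2^j\rfloor$ or $\lceil m_0/2^j\rceil$.

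(c) Let $C=T^*[u\lor v]$ and $s=|C|$. Condition on reaching a set $S$ of size $m$ that contains $u$ and $v$. If $s\le\delta m$, they share a piece and this split does not separate them.

If they lie in different pieces, both pieces lie inside the interval $C\cap S$, because the clusters of $T^*$ are laminar. To separate $u$ from $v$, one of the two ends of $I$ must then fall in one of fewer than $s$ gaps. This has probability at most $2s/m$, so the split contributes at most $2s$ to $\mathbb E\,|T[u\lor v]|$.

Separations at sizes $m\le s$ contribute at most $s$ in total. By (a), at most $1+\log_{3/2}\min(n,1/\delta)$ nested clusters satisfy $s<m<s/\delta$. Summing proves the claim. ∎

**Proof of the upper bounds in Theorems 1 and 2.** Apply Algorithm 1 to an optimal $T^*$. By Lemma 2(c), some outcome has cost $O(\log\min(n,1/\delta))$ times the optimum. For Theorem 2, take $\delta=\epsilon$ and use Lemma 2(a).

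For $1/3<\beta\le1/2$, write $\Delta=\Delta(n)$ and take $\delta=\Delta/(4nN)$. For $d\le N$, both numbers $n(1\pm2\delta)^d$ lie in
$$[n-\Delta,\,n+\Delta]\subseteq[2^{N-1},2^N].$$
By Lemma 2(b), nodes of depth less than $N-1$ have size at least 2, and nodes of depth $N-1$ have size at most 2. Lemma 1 gives balance at least $1/2$. The loss is $O\bigl(\log\frac{nN}{1+\Delta}\bigr)$, including when $\Delta=0$.

For $\beta\le1/3$, let $K=\lfloor1/\beta\rfloor\ge3$. The height of $T$ is at most $H=\log_{3/2}n$. Take
$$\delta=\min\left(\frac16,\frac{\ln(K/2)}{5H}\right).$$
Since $(1+2\delta)/(1-2\delta)\le e^{5\delta}$, the numbers $x_A,x_B$ from Lemma 2(b) for nodes $A,B$ of equal depth satisfy
$$x_A\le\tfrac K2x_B<\tfrac K2(|B|+1)\le K|B|.$$
As $K|B|$ is an integer, $|A|\le K|B|$. If $B$ is a leaf of smaller depth than $A$, apply this to the ancestor of $A$ at that depth. So the balance is at least $1/K\ge\beta$. Finally, $\ln(K/2)=\Omega(\log(1/\beta))$, which gives the stated loss. ∎

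## Appendix B: Bounds on the cost of balanced hierarchies

**Proof of Lemma 3.** Fix an edge $uv$. The siblings of the clusters that contain $u$ but not $v$ partition $T[u\lor v]\setminus\{u\}$. The same holds with $u$ and $v$ exchanged. So the edge contributes $2(|T[u\lor v]|-1)$ to the sum. ∎

**Proof of Lemma 4.** Let $V_v$ be the vertex set of the subtree of the graph rooted at $v$. Take a hierarchy in which every $V_v$ is a cluster. The edges from $v$ to its children cost at most $3|V_v|$ in total. Each of the $O(\log n)$ depths of the graph therefore contributes at most $3n$.

In an even $r$-ary tree of size $m$, the root's subtrees have sizes within 1 of $m/r$. The components of $F_n$ have sizes within 1 of $3n/4^{i+1}$. By induction, every $|V_v|$ is within 2 of some $n/3^k$ in $G_n$, and within 2 of some $3n/2^k$ in $F_n$.

Telescoping along paths from the roots gives
$$|S|=\sum_v\bigl(\mathbf 1_S(v)-\mathbf 1_S(\operatorname{parent}(v))\bigr)\,|V_v|,$$
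where the parent term is zero for a root. There is one nonzero term for each edge of $\partial S$ and one for each root in $S$. Both (a) and (b) follow. ∎

**Proof of Lemma 5.** Let $t=\lfloor\log(1/\eta)\rfloor$. Choosing $\eta_0$ small makes both $t$ and $n$ large.

Consider a cluster $S$ of depth $d\le D$ that contains no root of $F_n$ and has size within $\eta n/2^d$ of $n/2^d$. Take $b$ and $y$ from Lemma 4(b), and let $z=2^dy$. Since $2^d/n\le n^{-1/2}\le\eta$,
$$\left|z-\frac13\right|\le\frac{2^d}{3n}\left(2b+\frac{\eta n}{2^d}\right)\le\frac{(2b+1)\eta}3.$$
For every integer $k$ we have $\sum_{j\ge0}\|2^{j+k}\|\le1$. By subadditivity, $\sum_{j\ge0}\|2^jz\|\le b$. On the other hand, $\|2^j/3\|=1/3$ for all $j\ge0$. Hence
$$\frac t3=\sum_{j=0}^{t-1}\left\|\frac{2^j}3\right\|\le b+2^t\left|z-\frac13\right|\le b+\frac{2b+1}3,$$
so $|\partial S|=b\ge(t-1)/5$.

The forest has at most $\log n$ roots. So each depth $d\in[D/2,D]$ has at least $2^d/2-\log n\ge2^d/4$ such clusters, and their siblings have size at least $n/2^{d+2}$. By Lemma 3, each of these depths contributes $\Omega(nt)$. ∎

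**Proof of Lemma 6.** Let $\theta_j=\log_3(|S_j|/n)$. By the Fact, for $i\ne j$ and large $R$,
$$\|\theta_i-\theta_j\|\ge R^{-\kappa}-12R^{-\kappa-1}\ge\tfrac12R^{-\kappa}.\tag{1}$$
Let $t=\lceil(\kappa+1)\log_3R\rceil$. Fix a constant $\zeta\in(0,1)$ so small that $(e^2/\zeta)^\zeta\le3^{1/(2\kappa+2)}$. Call $j$ *cheap* if $|\partial S_j|+1\le\zeta t$.

For cheap $j$, Lemma 4(a) gives a signed sum $y$ of at most $\zeta t$ powers of 3 with $\bigl||S_j|-ny\bigr|\le2t$. Since $|S_j|\ge R^{\kappa+2}$, we have $y>0$ and $\theta_j=\log_3y+O(R^{-\kappa-1})$.

Next we make the powers in $y$ distinct. Working upward from the lowest exponent, write the current coefficient as $a=3a'+a''$ with $a''\in\{-1,0,1\}$, keep $a''$, and carry $a'$. The number of terms does not increase, because $|a'|+|a''|\le|a|$. The process stops, because $|a'|<|a|$ for $a\ne0$. Thus
$$y=3^k\Bigl(1+\sum_{i\ge1}e_i3^{-i}\Bigr),\qquad e_i\in\{-1,0,1\},$$
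with at most $\zeta t$ nonzero $e_i$. The bracket and all its truncations lie in $[1/2,3/2]$. So the string $(e_1,\dots,e_t)$ determines $\theta_j$ modulo 1 to within $O(R^{-\kappa-1})$. By (1), different cheap indices have different strings when $R$ is large.

Give a string with $i$ nonzero entries weight $\zeta^i$. All strings together have weight $(1+2\zeta)^t$. So the number of strings with at most $\zeta t$ nonzero entries is at most
$$\zeta^{-\zeta t}(1+2\zeta)^t\le(e^2/\zeta)^{\zeta t}\le3^{t/(2\kappa+2)}\le3\sqrt R\le R/2.$$
At least $R/2$ indices are therefore not cheap, and these have $|\partial S_j|>\zeta t-1=\Omega(\log R)$. ∎

**Proof of Lemma 7.** Pick a uniformly random vertex, and let $S_d$ be its cluster in level $d$. Define
$$\xi_d=\frac{2|S_d|}{|S_{d-1}|},\qquad Z_d=|\xi_d-1|.$$
Suppose $S_{d-1}$ splits into fractions $p$ and $1-p$, where $p=1$ for a leaf. Then $Z_d=|2p-1|$, and Pinsker's inequality gives
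$$\mathbb E[\ln\xi_d\mid S_{d-1}]=p\ln(2p)+(1-p)\ln(2-2p)\ge Z_d^2/2.$$
By hypothesis, $\prod_{d=1}^D\xi_d=2^D|S_D|/n\le2^{\gamma D}$. Therefore
$$\sum_{d=1}^D\mathbb E\,Z_d^2\le2\gamma D.\tag{2}$$

Let $R=\lfloor\gamma^{-1/(2\kappa+4)}\rfloor$. Choosing $\gamma_0$ small makes both $R$ and $n$ large. Note that
$$R^{\kappa+2}\le\gamma^{-1/2}\le\sqrt D\le n^{1/4}.$$
Take $J=\lfloor D/R\rfloor\ge D/(2R)$ disjoint windows of $R$ consecutive depths in $\{1,\dots,D\}$. Call a window *calm* if $\sum Z_d^2\le8\gamma R$ over its depths. By (2) and Markov's inequality, the expected number of other windows is at most $D/(4R)\le J/2$.

Call a window *good* if it is calm and $|S_D|\ge n^{1/4}$. Level $D$ has at most $\sqrt n$ clusters, so $\Pr[|S_D|<n^{1/4}]\le n^{-1/4}\le1/4$. The expected number of good windows is thus at least $J/4$.

In a good window $\{d_0+1,\dots,d_0+R\}$, Cauchy–Schwarz gives
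$$\sum Z_d\le R\sqrt{8\gamma}\le3R^{-\kappa-1}.$$
Since $|\ln\xi_d|\le2Z_d$ there, Lemma 6 applies with $x=|S_{d_0}|$. So at least $R/2$ depths of the window have $|\partial S_d|\ge c\log R$. All its depths have $\xi_d\le4/3$, and hence $|S_{d-1}|-|S_d|\ge|S_d|/2$.

A node $S$ of depth $d$ equals $S_d$ with probability $|S|/n$. Lemma 3 now yields
$$\operatorname{cost}(T)\ge\frac n2\sum_{d=1}^D\mathbb E\left[\frac{|S_{d-1}|-|S_d|}{|S_d|}\,|\partial S_d|\right]\ge\frac n2\cdot\frac J4\cdot\frac R2\cdot\frac{c\log R}2=\Omega\bigl(nD\log(1/\gamma)\bigr).\qquad∎$$

**Proof of the lower bounds in Theorem 1.** Both graphs have optimal cost $O(n\log n)$ by Lemma 4. Every price is at least 1, so there is nothing to prove whenever a claimed bound is $O(1)$.

Let $T$ be a hierarchy of $G_n$ with balance at least $\beta$, where $\beta\le1/2$. Level $D$ either contains a singleton or has $2^D$ clusters. Its smallest cluster thus has size at most $n/2^D$, and its largest has size at most $n/(\beta2^D)$. Set $\gamma=\log(1/\beta)/D\ge1/D$. If $\gamma\le\gamma_0$, apply Lemma 7. Otherwise, $\log n/\log(1/\beta)=O(1)$. This proves the second case of the theorem, and the term $\log\log n$ in the first.

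Now let $T$ be a hierarchy of $F_n$ with balance greater than $1/3$. Write $\Delta=|n-2^M|$ with $M\in\{N-1,N\}$, and fix $d\le D$. By Lemma 1, there are $2^d$ nodes $S$ of depth $d$, and the differences $|S|-2^{M-d}$ are all nonnegative or all nonpositive. Their absolute values therefore sum to $\Delta$, which gives
$$\sum_S\bigl||S|-n/2^d\bigr|\le2\Delta.$$
So at least half of these nodes have size within $4\Delta/2^d$ of $n/2^d$.

Set $\eta=\max(4\Delta/n,\,n^{-1/2})$, so that $1/\eta\ge\frac14\sqrt{n/(1+\Delta)}$. If $\eta\le\eta_0$, Lemma 5 gives price $\Omega(\log\frac n{1+\Delta})$. Otherwise that term is $O(1)$. The larger of our two lower bounds is at least half their sum. ∎

**Proof of the lower bound in Theorem 2.** We may assume that $\epsilon$ is below a sufficiently small constant.

Suppose $\epsilon\ge1/D^2$, and consider $G_n$. Since $1/(2\epsilon)\le n/2^D$, every cluster in level $D$ has size at most
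$$\max\left((\tfrac12+\epsilon)^Dn,\ \frac1{2\epsilon}\right)\le2^{3\epsilon D}\,\frac n{2^D}.$$
Apply Lemma 7 with $\gamma=\max(3\epsilon,1/D)\le3\sqrt\epsilon$.

Suppose instead that $\epsilon<1/D^2$, and consider $F_n$. For $d\le D$, the numbers $(1\pm2\epsilon)^d$ are within $4\epsilon D\le4\sqrt\epsilon$ of 1. By induction on $d\le D$, every node of depth $d$ has size between $(1/2-\epsilon)^dn$ and $(1/2+\epsilon)^dn$. Indeed, such a size is at least $\sqrt n/2\ge1/(2\epsilon)$, so Definition 2 constrains the next split. Apply Lemma 5 with $\eta=4\sqrt\epsilon$. ∎

## Appendix C: Matching Affinity Clustering approximation bounds

**Proof of Lemma 8.** For $0\le j\le N-2$, let $W_j$ be the weight of the vertex pairs whose least common ancestor has depth $j$. Let $m_j$ be the corresponding $w'$-weight of cell pairs, so $m_j\le W_j\le4m_j$. The remaining weight $W_*$ lies inside cells.

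For $j\ge1$, the nodes of depth $j$ come from an optimal perfect matching on $2^{j+1}$ clusters. Up to a common normalization, this matching has weight $m_j$, and the complete bipartite graph between the two sides of the root has weight $m_0$. That bipartite graph splits into $2^j$ perfect matchings. Hence
$$W_j\ge\tfrac14\,2^{-j}W_0\ \text{ for revenue},\qquad W_j\le4\cdot2^{-j}W_0\ \text{ for value}.\tag{3}$$
Also, a node of depth $j$ has size between $2^{-j}Q$ and $2^{1-j}Q$.

*Revenue.* Let $s_jn$ be the largest size at depth $j$. Write $s_1n=xQ$ with $x\in[1/2,1]$. Then $n\ge(x+1/2)Q$, so $s_j\le2/3$ for $j\ge1$, and
$$\sum_{j=1}^{N-2}2^{-j}s_j\le\frac{x/2+1/6}{x+1/2}\le\frac49.$$
Weight inside cells earns $n-2\ge n/9$ per unit. Using (3),
$$\frac{\operatorname{rev}(T)}n-\frac W9\ \ge\ -\frac{W_0}9+\sum_{j=1}^{N-2}W_j\left(\frac89-s_j\right)\ \ge\ -\frac{W_0}9+\frac{W_0}4\left(\frac89\bigl(1-2^{2-N}\bigr)-\frac49\right)\ \ge\ -\frac Wn.$$

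*Value.* Let $\rho=17/45$. Let the smaller child of the root have size $xQ$ with $x\in[1/2,1]$, so $n\le(x+1)Q$. Nodes of depth $j$ have size at least $\sigma_jn$, where $\sigma_1=x/(x+1)$ and $\sigma_j=2^{-j}/(x+1)<\rho$ for $j\ge2$. Define
$$L=\sum_{j=1}^\infty2^{-j}\max(0,\rho-\sigma_j).$$
If $\sigma_1\le\rho$, then $L=\rho-\frac{x/2+1/12}{x+1}\le\rho-\frac29=\frac7{45}$. Otherwise, $L\le\frac\rho2-\frac1{24}<\frac7{45}$. Using (3),
$$\frac{\operatorname{val}(T)}n-\rho(W-W_*)\ge W_0(1-\rho-4L)\ge0.$$
A uniformly random matching of any fixed size has expected weight at most $W/(n-1)$. So $W_*\le W/(n-1)$, and $\rho W_*\le W/n$. ∎

**Proof of Lemma 9.** Let $q=8^h$ and $a=4^h$. Arrange $Q=q^2$ intended cells in a row, divided into blocks $B_0,\dots,B_{q-1}$ of $q$ cells each. A *dense* block has $a$ singletons and $q-a$ pairs. A *sparse* block has $a$ pairs and $q-a$ singletons. One half of the row will be dense and the other sparse. Thus $n=3Q/2$, and there are exactly $n-Q$ pairs.

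In each block $B_j$, let $X_j$ be the union of $a$ singletons and $Y_j$ the union of $a$ pairs. For each $j\ge1$, we add unit-weight *main edges* on exactly one of $X_0\times X_j$ and $Y_0\times Y_j$. These choices have total weight $a^2$ and $4a^2$, respectively, but both have total $w'$-weight $a^2$.

Let $T_0$ be the hierarchy that forms the cells and then builds a complete binary tree over the row. Let $\lambda(u,v)\in\{1,\dots,N\}$ be the round in which $T_0$ joins $u$ and $v$. Set $\tau=n^{-3}$ and $U=qa^2/2=q^{7/3}/2$. We use two observations.

- **(i)** Once $T_0$ has completed the blocks, the cluster containing $B_0$ has the same main weight to every other cluster, as measured by the algorithm. No other two clusters share main edges. So all perfect matchings have equal main weight.
- **(ii)** The least common ancestor of $B_0$ and $B_j$ has $2^i$ blocks for $2^{i-1}$ values of $j$. On average over $1\le j<q/2$, it thus contains a $2/3+o(1)$ fraction of the left half.

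*Value.* Make the left half sparse. Use $Y_0\times Y_j$ for $j<q/2$ and $X_0\times X_j$ otherwise. Add weight $\tau\lambda(u,v)$ to every vertex pair. The added weight is $o(1)$ in total.

In each round, the matching of $T_0$ uniquely minimizes the added weight. It also minimizes the main weight: it uses none until the blocks are complete, and (i) applies afterwards. By induction on rounds, the algorithm returns $T_0$.

The left half has $(1/3+o(1))n$ vertices. Main weight $U$ crosses the root, and main weight $(4-o(1))U$ lies on the left. By (ii),
$$\operatorname{val}(T_0)=\left(1+4\cdot\tfrac29+o(1)\right)nU.$$
Separating $B_0$ from the rest at the root earns $(5-o(1))nU$. The ratio is at most $17/45+o(1)$.

*Revenue.* Make the left half dense. Use $X_0\times X_j$ for $j<q/2$ and $Y_0\times Y_j$ otherwise. Add three auxiliary weights:

- $3N$ inside each intended pair;
- $2(N-\lambda(u,v))$ for all distinct $u,v\in B_0$;
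- $\tau(N-\lambda(u,v))$ for all distinct $u,v$.

Their total is $O(q^2\log q)=o(U)$.

The intended pairs are strictly heavier than all other edges, so round 1 selects them. In every later round, the matching of $T_0$ uniquely maximizes the third auxiliary weight. It suffices to check that it also maximizes the sum of the main weight and the second auxiliary weight. Once the blocks are complete, this follows from (i).

In an earlier round $r$, give each cluster inside $B_0$ a charge of $N-r\ge1$, and give all other clusters zero. Two clusters in $B_0$ are joined with weight at most $2(N-r)$. A cluster in $B_0$ and one outside it are joined with weight at most 1. All other weights are zero. So no matching weighs more than the total charge, which the matching of $T_0$ attains. Hence the algorithm returns $T_0$.

The left half has $(2/3-o(1))n$ vertices. Main weight $4U$ crosses the root and earns nothing. Main weight $(1-o(1))U$ lies on the left. By (ii),
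$$\operatorname{rev}(T_0)=\left(1-\tfrac49+o(1)\right)nU.$$
The main edges touch at most $3aq=o(n)$ vertices. A hierarchy in which these form a cluster earns $(5-o(1))nU$. The ratio is at most $1/9+o(1)$.

In both constructions, multiplying all weights by $n^3$ makes them integers. ∎
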